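# Learning Shallow Markov Networks: The Windmill Ratio and the Bell Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much likelihood is lost when a Markov network of treewidth $k$ is replaced by a *windmill farm*, a network of the same width on which exact inference takes only $2k$ rounds of message passing. The worst-case fraction $c_k$ of the weight that a farm retains governs the Karger–Srebro approach to structure learning. Liang and Srebro asked for its value, which was known to lie between $1/(k+1)!$ and $1/(k+1)$. We show that neither bound has the right order. We prove that $c_k\le 1/B_{k+1}$, where $B_{k+1}$ is the Bell number, and that this is tight up to a factor $e^{o(k)}$. Hence $c_k^{1/k}=(e+o(1))\ln k/k$. We also obtain the exact value $c_2=1/5$. The lower bound is constructive. It gives a deterministic polynomial-time algorithm for maximum likelihood networks of treewidth $k$ with approximation ratio $B_{k+1}e^{o(k)}$, in place of $8^kk!(k+1)!$. No method that outputs a farm can beat $B_{k+1}$, whatever its running time. Finally, we show that the best polynomial-time ratio for finding the optimal farm itself is $2^{\Theta(k)}$, unless P = NP.

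## 1 Introduction

A graphical model is usually learnt in order to run inference on it, so its structure has to balance fit against the cost of inference. The standard way to control this cost is to bound the treewidth by a constant $k$, which limits the size of each message. For $k=1$, the maximum likelihood structure is a maximum weight spanning tree [1]. Already for $k=2$, finding it is NP-hard [3].

Treewidth does not limit the number of rounds of message passing, since a junction tree may be very long. A *windmill farm* limits both. It is obtained from a rooted forest with at most $k+1$ levels by joining every variable to its ancestors. Farms are also the basis of the best published approximation guarantee that we know for learning networks of treewidth $k$. Karger and Srebro [2] showed that some farm retains a $1/(k+1)!$ fraction of the optimal weight, and that the best farm can be approximated within a factor $8^kk!$. Liang and Srebro [4] studied the true worst-case fraction, which we call the *windmill ratio* $c_k$, and left it open.

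In this paper we determine the growth rate of both factors. Our contributions are the following.

(a) We prove that $c_k\le1/B_{k+1}$, where the Bell number $B_m$ counts the partitions of an $m$-element set. We match this bound up to a subexponential factor:
$$c_k=\frac{e^{-o(k)}}{B_{k+1}}=\Big(\frac{(e+o(1))\ln k}{k}\Big)^{k}.$$
Thus $c_k$ decays faster than any exponential, yet exceeds $1/(k+1)!$ by a factor $((1+o(1))\ln k)^k$. For small widths we show that $c_2=1/5$ and $1/16\le c_3\le1/15$.

(b) We give a deterministic algorithm, polynomial for each fixed $k$, that attains the asymptotic lower bound without knowing the optimal network. Its ratio is optimal, up to $e^{o(k)}$, among all methods that output a farm. It improves on [2] for every $k\ge2$. For $k=2$ the ratio drops from $768$ to $48$.

(c) When the benchmark is the best farm, the same rounding procedure has ratio $5^{k+1}$. We prove that an exponential dependence on $k$ is necessary unless P = NP.

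### 1.1 Related Work

Chow and Liu [1] solved structure learning for trees. Srebro [3] showed that the problem for treewidth $k$ amounts to finding a maximum weight hypertree, and gave a reduction from hypertree instances to data sets that we use for our hardness result. Heuristic and exponential-time methods have been developed for bounded-treewidth models [5, 6]. Approximation algorithms have recently been studied for polytrees [7].

The closest works are [2] and [4]. The bound $c_k\ge1/(k+1)!$ in [2] comes from a proper colouring of the hypertree and a random order of the colours. In [4], a linear program coupled with a dynamic program searches for hypertrees that farms cover badly. In graph theory, Dvořák and Sereni [8] studied the treedepth left after deleting a small fraction of the vertices of a bounded-treewidth graph. There the depth grows as the fraction shrinks, whereas here it is fixed at $k+1$.

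Our algorithm draws on three known techniques. Top-down rounding on a tree is due to Garg, Konjevod and Ravi [9]. Linear programs over paths, with constraints conditioned on a prefix, appear in Bateni, Charikar and Guruswami [10]. Derandomization by a product estimator based on positive correlation appears in Srinivasan [11]. We add a relaxation that counts sub-cliques of a hypertree, and a rule that gives a contested vertex to its longest candidate path. Our hardness proof composes an instance with itself, in the spirit of Halperin and Krauthgamer [12].

## 2 Model and Preliminary

### 2.1 Model

Let $V$ be a set of $d$ variables. We fix $k\ge1$ and write $n=k+1$ throughout.

***Hypertrees.*** A *$k$-hypertree* is a graph $H$ with an ordering of $V$ in which the earlier neighbours $\mathrm{pa}(v)$ of each vertex $v$ form a clique of size at most $k$. The graphs of treewidth at most $k$ are the subgraphs of $k$-hypertrees.

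***Windmill farms.*** A *root path* of a rooted forest is a path from a root down to any vertex. A *farm* $F$ is a rooted forest on $V$ whose root paths have at most $n$ vertices. We view $F$ as the $k$-hypertree in which $\mathrm{pa}(v)$ is the set of ancestors of $v$. Ancestors are always proper ancestors. A forest on a subset of $V$ is completed to a farm by adding isolated roots.

The subgraphs of farms are the graphs of treedepth at most $n$. The root paths of each component form a junction tree of height at most $k$, so an upward and a downward pass take at most $2k$ rounds.

***Objective.*** We consider two objectives $g$. The first is the *weight* $w(H)$, the sum over the cliques of $H$ of a given nonnegative function $w$ on nonempty sets. The second is the *likelihood gain* for a discrete distribution $P$, typically the empirical distribution of a sample:
$$g(H)=\sum_{v\in V}I(X_v;X_{\mathrm{pa}(v)}).$$
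This is the expected log-likelihood of the best Markov network on $H$, minus that of the best product distribution [3].

***Tuples and scores.*** A *tuple* is a sequence $S=(v_1,\dots,v_r)$ of $r\le n$ distinct vertices. We write $S_j$ for its prefix of length $j$, $S^-$ for $S_{r-1}$, and $Q\preceq S$ if $Q$ is a prefix of $S$. Let $\mathcal C(H)$ be the set of nonempty cliques of $H$, each listed in increasing order. Let $\mathcal R(F)$ be the set of root paths of $F$. A family of nonempty tuples is the set of root paths of a forest exactly when it is closed under taking nonempty prefixes and its members have distinct last vertices.

The *score* $f(S)\ge0$ is $I(X_{v_r};X_{S^-})$ for the likelihood gain. For the weight, it is the sum of $w(h)$ over the sets with $v_r\in h\subseteq S$. In both cases,
$$g(F)=\sum_{S\in\mathcal R(F)}f(S),\qquad g(H)\le\sum_{S\in\mathcal C(H)}f(S).\tag{1}$$
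We treat scores as rational numbers. Empirical mutual informations can be rounded at an arbitrarily small relative loss.

### 2.2 Goal: Learning a Heavy Windmill Farm

The *windmill ratio* is
$$c_k=\inf_{H,w}\ \max_F\ \frac{w(F)}{w(H)}.$$
Here $H$ ranges over $k$-hypertrees, $w\not\equiv0$ over nonnegative weights supported on the cliques of $H$, and $F$ over farms. One could also require $F\subseteq H$, or credit $F$ only for its root paths. All our bounds hold under each of these conventions, and also with the likelihood gain in place of the weight.

We address two questions.

(a) How good a farm can be found in polynomial time, compared with the best hypertree and with the best farm? This is the subject of Section 3.

(b) What is $c_k$? This is the subject of Section 4.

## 3 Windmill Farm Learning Algorithms

### 3.1 Relaxation and Rounding

***Relaxation.*** Given bounds $b(i,t)\ge0$, we use the following linear program, with one variable per tuple:
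$$\begin{aligned}\mathbf{LP}(b):\quad\max\ &\sum_{S\ne\emptyset}f(S)\,y_S\\ \text{s.t. }\ &y_\emptyset=1,\qquad 0\le y_S\le y_{S^-},\\ &\sum_{T:\,|T|=t}y_{QTz}\le b(|Q|,t)\,y_Q.\end{aligned}\tag{2}$$
The last constraint is imposed for every tuple $Q$ (possibly empty), every vertex $z\notin Q$ and every $1\le t\le n-1-|Q|$. The sum runs over those $T$ for which the concatenation $QTz$ is a tuple.

***Rounding.*** A *rival* of a tuple $Q$ is a tuple $R\ne Q$ with the same last vertex and $|R|\ge|Q|$. Suppose that every nonempty tuple $Q$ has a bit $p_Q$. A tuple is *open* if all its nonempty prefixes have bit $1$. It is *kept* if it is open and none of its nonempty prefixes has an open rival. The kept tuples are closed under prefixes and have distinct last vertices, so they form a farm.

For fractional values $p_Q\in[0,1]$, define
$$L_{S,j}(p)=\sum_{R\text{ rival of }S_j}\ \prod_{Q\preceq R,\ Q\not\preceq S}p_Q,\qquad \Phi_S(p)=\prod_{j=1}^{|S|}p_{S_j}\big(1-L_{S,j}(p)\big)_+,$$
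and let $\Psi(p)=\sum_{S\neq\emptyset}f(S)\Phi_S(p)$.

> **Algorithm 1: FARM-ROUND$(b,q)$**
>
> **Input:** scores $f$, bounds $b$, and damping factors $q_1,\dots,q_n\in(0,1]$.
>
> **Output:** a farm $F$.
>
> **S0.** Find an optimal solution $y$ of $\mathbf{LP}(b)$.
>
> **S1.** Set $p_S=q_{|S|}\,y_S/y_{S^-}$ for every nonempty tuple $S$, with $0/0=0$.
>
> **S2.** Take the fractional coordinates of $p$ one at a time. Replace each by $0$ or $1$, whichever gives the larger $\Psi(p)$.
>
> **S3.** Return the farm formed by the kept tuples.

There are $O(d^{\,n})$ tuples, so the algorithm is polynomial for fixed $k$. Its guarantee depends on the *loads*
$$\ell_j=\sum_{i=0}^{j-1}\ \sum_{t=\max(1,\,j-1-i)}^{n-1-i}b(i,t)\,q_{i+1}\cdots q_{i+t+1},\qquad 1\le j\le n.\tag{3}$$

**Lemma 1 (Rounding).** *Suppose that $\ell_j<1$ for all $j$, and let $\beta=\prod_{j=1}^nq_j(1-\ell_j)$. For any $f\ge0$ and any feasible $y$, steps S1–S3 keep only tuples with $y_S>0$, and*
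$$\sum_{S\text{ kept}}f(S)\ \ge\ \beta\sum_{S\ne\emptyset}f(S)\,y_S.$$

***Proof sketch.*** The function $\Phi_S$ is convex in each coordinate separately, and at binary points it indicates whether $S$ is kept. After S1, the constraints (2) give $L_{S,j}\le\ell_j$. The full proof is in Appendix A.1.

### 3.2 Algorithm for Bounded Treewidth

We take $b(i,t)=\binom{n-1-i}{t}$.

***Correctness of the relaxation.*** Let $y$ be the indicator of $\mathcal C(H)\cup\{\emptyset\}$ for a $k$-hypertree $H$. This family is closed under prefixes. If $QTz\in\mathcal C(H)$, then $y_Q=1$, $Q\subseteq\mathrm{pa}(z)$, and $T$ lists a $t$-subset of $\mathrm{pa}(z)\setminus Q$ in increasing order. There are at most $\binom{n-1-|Q|}{t}$ such subsets, so $y$ is feasible. By (1), the value of $\mathbf{LP}(b)$ is at least $g(H)$.

**Theorem 1 (Approximating the best hypertree).** *For every $k$ there are damping factors for which FARM-ROUND returns a farm $F$ with $g(F)\ge\beta_k\,g(H)$ for all $k$-hypertrees $H$, where*
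$$\beta_k\ge\Big(\frac{e\ln n}{n}\Big)^{n}\exp\Big(-O\Big(\frac{n\ln\ln n}{\ln n}\Big)\Big)\qquad\text{as }k\to\infty.$$
*Moreover, $\beta_k\ge4^{-n}/n!$ for all $k$, and $\beta_2\ge1/48$.*

For large $k$, the algorithm therefore finds a farm with a stronger guarantee than the existence theorem of [2] provides.

***Proof sketch.*** We choose $q_j$ close to $\lambda/(n-j+1)$, so that $\prod_jq_j$ is close to $\lambda^n/n!$. The binomial coefficients in (3) then produce the terms $\lambda^t/t!$. A rival must be at least as long as the tuple it challenges, so each value of $t$ occurs at most $t+1$ times. The load is thus about $\lambda^2e^\lambda/n$, which stays small until $\lambda$ is nearly $\ln n$. See Appendix A.2.

### 3.3 Algorithm for Bounded Treedepth

We now compare with the best farm, and take $b(i,t)=1$.

**Theorem 2 (Approximating the best farm).** *With $q_j=3/10$ for all $j$, FARM-ROUND returns a farm $F$ with $g(F)\ge5^{-n}g(F')$ for all farms $F'$.*

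*Proof.* Only one root path of $F'$ ends at any given vertex. So the indicator of $\mathcal R(F')\cup\{\emptyset\}$ is feasible, and its value is $g(F')$. Each $t$ occurs at most $t+1$ times in (3). With $q=3/10$ this gives
$$\ell_j\le\sum_{t\ge1}(t+1)q^{t+1}=q\big((1-q)^{-2}-1\big)<\tfrac13 .$$
Hence $q(1-\ell_j)>1/5$, and Lemma 1 applies. ∎

***Hardness.*** Theorem 2 removes the factorial from the ratio $8^kk!$ of [2]. The exponential cannot be removed.

**Theorem 3 (Hardness of finding the best farm).** *For every fixed $k\ge2$, it is NP-hard to approximate $\max_Fg(F)$ within any constant factor smaller than $(8/7)^{\lfloor n/3\rfloor}$. This holds for the weight and for the likelihood gain on binary samples.*

***Proof sketch.*** Three levels of a forest encode a 3-SAT instance. Each variable picks a literal as its parent, and each clause picks a variable that satisfies it. We hang fresh instances below every clause, so the gap multiplies every three levels. See Appendix A.3.

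## 4 The Windmill Ratio

### 4.1 Ratio for Increasing Width

The Bell numbers satisfy $B_0=1$ and
$$B_m=\sum_{t=0}^{m-1}\binom{m-1}{t}B_{m-1-t}.\tag{4}$$

**Theorem 4 (Growth rate of the windmill ratio).** *For every $k\ge2$,*
$$\beta_k\ \le\ c_k\ \le\ \frac1{B_{k+1}}\ \le\ \Big(\frac{e\ln n}{n}\Big)^n.$$
*Consequently, $c_k=B_{k+1}^{-1}\exp(-O(k\ln\ln k/\ln k))$ as $k\to\infty$. Moreover, for every $\varepsilon>0$ there is a binary Markov network on a $k$-hypertree $H$ for which every farm has likelihood gain at most $(1/B_{k+1}+\varepsilon)\,g(H)$.*

The last statement shows that the loss is not caused by misspecification, sampling or computation. It occurs when the true distribution is known and has treewidth $k$. Together with Theorem 1, it also shows that requiring polynomial time costs only a further factor $e^{o(k)}$ in the worst-case ratio.

***Proof sketch.*** Join a vertex $z$ to a clique $K$. For every $S\subseteq K$, attach a smaller instance to $S\cup\{z\}$. A hypertree collects the weight of all these instances, so the total obeys (4). A farm gives $z$ a single set of ancestors and so serves only one $S$. Replication prevents it from escaping by reordering the vertices. See Appendix A.4.

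### 4.2 Ratio for Small Width

**Theorem 5 (Widths two and three).** *We have $c_2=1/5$ and $1/16\le c_3\le1/15$.*

So the Bell bound is exact at $k=2$, and the bound $1/(k+1)!$ already fails to be tight there.

***Proof sketch.*** We cover all cliques of a hypertree by the root paths of $5$ farms when $k=2$, and of $16$ farms when $k=3$. The farms are built one vertex at a time. See Appendix A.5.

## 5 Numerical Results

The table evaluates our bounds at small widths. The earlier ranges for $1/c_k$ are the general bounds quoted in [4]. The upper ends $120$ and $720$ of the new ranges are still those of [2].

| $k$ | $1/c_k$, earlier | $1/c_k$, now | approximation ratio of [2] | FARM-ROUND |
|---|---|---|---|---|
| 2 | $[3,6]$ | $5$ | $768$ | $48$ |
| 3 | $[4,24]$ | $[15,16]$ | $73{,}728$ | $452$ |
| 4 | $[5,120]$ | $[52,120]$ | $11{,}796{,}480$ | $122{,}880$ |
| 5 | $[6,720]$ | $[203,720]$ | $2{,}831{,}155{,}200$ | $2{,}949{,}120$ |

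For $k=3$ we use $q=(\frac14,\frac14,\frac14,1)$. Then (3) gives $\ell=(\frac14,\frac7{16},\frac12,\frac{21}{64})$, and so $\beta=1161/524288>1/452$. The last two rows use the untuned bound $4^nn!$ of Theorem 1.

## 6 Conclusion

We determined the fraction of a hypertree that a windmill farm can capture, up to a subexponential factor in general and exactly for width two. The answer is governed by the Bell numbers, and a polynomial-time algorithm attains it asymptotically. We also showed that the best farm can be approximated within a single-exponential factor, and not within a subexponential one unless P = NP.

We have not determined the exact value of $c_k$ for $k\ge3$. The Bell barrier applies to methods that output farms, and we make no claim that it applies to algorithms that output deeper networks.

## A Appendix

### A.1 Proof of Lemma 1

**Step 1: binary points.** Let $p$ be binary. If $S$ is not open, then $\Phi_S(p)=0$. If $S$ is open, then $L_{S,j}(p)$ is the number of open rivals of $S_j$. Hence $\Phi_S(p)$ is $1$ when $S$ is kept and $0$ otherwise. So $\Psi(p)$ is the total score of the kept tuples.

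**Step 2: convexity.** Fix all coordinates except $p_Q$. If $Q\preceq S$, then no $L_{S,j}$ involves $p_Q$, so $\Phi_S$ is linear in $p_Q$.

Otherwise each factor $(1-L_{S,j})_+$ is nonnegative, nonincreasing and convex in $p_Q$, and the other factors are nonnegative constants. A product of nonnegative, nonincreasing convex functions is convex.

Thus $\Psi$ is convex in $p_Q$, and its maximum over $[0,1]$ is attained at an endpoint. So S2 never decreases $\Psi$.

**Step 3: the initial value.** Let $p$ be as in S1. If $y_S=0$, then $p_S=0$. This coordinate is not changed by S2, so $S$ is not kept.

Now let $S=(v_1,\dots,v_r)$ have $y_S>0$. By telescoping, $\prod_jp_{S_j}=y_S\,q_1\cdots q_r$.

Let $R$ be a rival of $S_j$, and let $i$ be the length of the longest common prefix of $R$ and $S$. If $i\ge j$, then $v_j$ is both the $j$-th and the last entry of $R$, which forces $R=S_j$. Hence $i<j$, and $R=S_iTv_j$ for a tuple $T$ of some length $t$.

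The inequalities $j\le|R|\le n$ give $j-1-i\le t\le n-1-i$. Also $t\ge1$, since $t=0$ would give $i=j-1$ and $R=S_j$. The term of $R$ in $L_{S,j}(p)$ is
$$q_{i+1}\cdots q_{i+t+1}\;y_R/y_{S_i}.$$
Summing over $T$ with (2), and then over $i$ and $t$, gives $L_{S,j}(p)\le\ell_j$. Therefore
$$\Phi_S(p)\ge y_S\prod_{j\le r}q_j(1-\ell_j)\ge\beta\,y_S,$$
because each factor of $\beta$ is at most $1$. Steps 1 and 2 complete the proof. ∎

### A.2 Proof of Theorem 1

By Lemma 1 and Section 3.2, it suffices to choose $q$ so that $\beta$ is large. Let $s\ge0$ be an integer, let $0<\lambda\le s+1$, and set
$$q_j=\frac{\lambda}{n-j+1+s}.$$
Consider a term $(i,t)$ of (3), and put $m=n-i$. Since $1\le t\le m-1$, we have $m\ge2$, and the term equals
$$\frac{\lambda}{m+s}\cdot\frac1{t!}\prod_{l=1}^t\frac{(m-l)\lambda}{m-l+s}\ \le\ \frac{\lambda}{s+2}\cdot\frac{\lambda^t}{t!}.$$
For fixed $j$ and $t$, the index $i$ lies in $[j-1-t,\,j-1]$, so it takes at most $t+1$ values. Hence
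$$\ell_j\le\bar\ell:=\frac{\lambda}{s+2}\sum_{t\ge1}(t+1)\frac{\lambda^t}{t!}=\frac{\lambda\big((1+\lambda)e^\lambda-1\big)}{s+2}.$$
If $\bar\ell<1$, we obtain
$$\beta\ge\frac{\big(\lambda(1-\bar\ell)\big)^n}{n!\,\binom{n+s}{s}}.\tag{5}$$

**(i) All $k$.** Take $s=0$ and $\lambda=1/2$. Then $\bar\ell<1/2$, and (5) gives $\beta\ge4^{-n}/n!$.

**(ii) Large $k$.** Take $s=\lceil n/\ln n\rceil$ and $\lambda=\lfloor\ln n-4\ln\ln n\rfloor$. Then $e^\lambda\le n/\ln^4n$, so $\bar\ell=O(1/\ln n)$ and
$$\lambda(1-\bar\ell)=\Big(1-O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big)\ln n.$$
Also $n!\le en(n/e)^n$, and
$$\binom{n+s}{s}\le\Big(\frac{e(n+s)}{s}\Big)^s=\exp\Big(O\Big(\frac{n\ln\ln n}{\ln n}\Big)\Big).$$
Substituting these estimates in (5) gives the asymptotic bound.

**(iii) $k=2$.** Take $q=(\frac13,\frac14,1)$. The terms of (3) for $(i,t)=(0,1),(0,2),(1,1)$ are $\frac16,\frac1{12},\frac14$. So $\ell=(\frac14,\frac12,\frac13)$ and $\beta=\frac1{48}$.

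We let $\beta_k$ be the largest value of $\beta$ among the applicable choices. ∎

### A.3 Proof of Theorem 3

We first fix terminology that is also used in Appendix A.4. The *value* of a weighted family of $m$-sets is the largest total weight of members that are vertex sets of root paths of one rooted forest. The forest may use any subset of the vertices. The empty set counts as a root path, and the weights of repeated members are added.

For $m=n$ the value equals $\max_Fw(F)$, because an $n$-clique of a farm is the vertex set of a root path. We use two facts.

**(F1)** Vertices with $m$ or more ancestors can be deleted without loss. So we may assume that every vertex has fewer than $m$ ancestors.

**(F2)** Let $U$ be a set of vertices, and let $z\notin U$. The vertices reached from $z$ by descending only through $U$ form a rooted forest on a subset of $U$. If a root path continues after $z$ with exactly the set $h\subseteq U$, then $h$ is the vertex set of a root path of this forest.

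By Håstad's theorem [13], for every $\varepsilon>0$ it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which no assignment satisfies more than a fraction $\alpha=7/8+\varepsilon$ of the clauses. Take $\varepsilon<1/8$. Let the formula have $\nu$ variables and $\mu$ clauses. Put $r_*=\lfloor n/3\rfloor$, and let $M$ be an integer chosen below.

***Construction.*** Let $\mathcal H_0$ consist of one set of size $n-3r_*$, with weight $1$. The family $\mathcal H_{r+1}$ uses the following vertices:

- one vertex for each of the $2\nu$ literals;
- $M$ copies of the set of variables;
- for each copy of the variables, $M$ copies of the set of clauses;
- for each clause vertex, $M$ disjoint copies of $\mathcal H_r$.

Its members are the sets $\{a,x,c\}\cup h$. Here $c$ is a clause vertex, $a$ is a literal of that clause, $x$ is the variable of $a$ in the copy of the variables to which $c$ belongs, and $h$ is a member of a copy of $\mathcal H_r$ attached to $c$. This member has weight $w(h)/(\mu M^3)$.

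By induction, $\mathcal H_r$ has total weight $3^r$, and its members have equal weights. The members of $\mathcal H_{r_*}$ have size $n$. Let $u_r$ be the value of $\mathcal H_r$.

***Completeness.*** Fix a satisfying assignment. Make the literals roots. Attach each variable vertex to its true literal, and each clause vertex to a variable of its copy that satisfies it. Below each clause vertex, hang optimal forests for its copies of $\mathcal H_r$. This shows that $u_{r+1}\ge u_r$, so $u_{r_*}\ge1$.

***Soundness.*** Suppose that no assignment satisfies more than $\alpha\mu$ clauses. Fix a forest for $\mathcal H_{r+1}$ as in (F1). We call the following copies *bad*:

- a copy of the variables that contains an ancestor of a literal;
- a copy of the clauses that contains an ancestor of a vertex in its copy of the variables;
- a copy of $\mathcal H_r$ that contains an ancestor of its clause vertex.

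In each group of $M$ copies, at most $2\nu n$, $\nu n$ and $n$ are bad, respectively. So the members that use a bad copy have total weight at most $3^{r+1}\cdot4\nu n/M$.

If any other member forms a root path, its order is $a,x,c$, followed by $h$. In each copy of the variables, assign $x$ so that its parent is true whenever that parent is one of its two literals. Assign the remaining variables arbitrarily. A clause vertex $c$ lies on such a path only if this assignment satisfies it, and the forest then determines $x$ and $a$.

So at most $\alpha\mu M^2$ clause vertices contribute. By (F2), each contributes at most $M\cdot u_r/(\mu M^3)$. Therefore
$$u_{r+1}\le\alpha u_r+3^{r+1}\cdot4\nu n/M.$$
With $M=\lceil4\nu nr_*3^{r_*}/\varepsilon\rceil$ we get $u_{r_*}\le\alpha^{r_*}+\varepsilon$. The construction has polynomial size for fixed $k$ and $\varepsilon$. Taking $\varepsilon$ small proves the theorem for the weight.

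***Likelihood.*** We use the construction of Srebro [3, Section 6.2]. For fixed $n$ and any family of $n$-sets, it produces in polynomial time a binary sample with the following property. All empirical marginals on at most $n$ variables are uniform, except that the members of the family have one common nonzero parity bias.

For this sample, $I(X_v;X_{\mathrm{pa}(v)})$ is one common positive number when $\mathrm{pa}(v)\cup\{v\}$ is a member, and zero otherwise. Applied to $\mathcal H_{r_*}$, this makes the gain of every farm proportional to its weight. ∎

### A.4 Proof of Theorem 4

**(i) Lower bound.** Given $H$ and $w$, apply Lemma 1 with $y$ the indicator of $\mathcal C(H)\cup\{\emptyset\}$, and with $f(S)$ the value of $w$ on the vertex set of $S$. The kept tuples are cliques of $H$, and their total weight is at least $\beta_kw(H)$. For the likelihood gain, the bound is Theorem 1.

**(ii) Upper bound.** Fix a positive integer $M$. We build ordered graphs $G_m$ in which the earlier neighbours of each vertex form a clique of size at most $m-1$. Each $G_m$ carries a weighted family of $m$-cliques. The graph $G_0$ is empty, and its family is the empty set with weight $1$.

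For $m\ge1$, start with a clique $K$ of size $m-1$. Add $M$ vertices, called *apexes*, each joined to all of $K$. For every apex $z$ and every $S\subseteq K$, add $M$ disjoint copies of $G_{m-1-|S|}$, and join all their vertices to $S\cup\{z\}$. For each member $h$ of such a copy, give the $m$-clique $S\cup\{z\}\cup h$ weight $w(h)/M^2$.

Order $K$ first, then the apexes, then each copy in its own order. The earlier neighbours of a vertex in a copy form a clique of size at most $|S|+1+(m-2-|S|)=m-1$. So $G_n$ is a $k$-hypertree. By induction and (4), the total weight in $G_m$ is
$$\sum_{S\subseteq K}B_{m-1-|S|}=B_m.$$

Let $u_m$ be the value of the family of $G_m$, so that $u_0=1$. Fix a forest as in (F1). We first discard two kinds of members.

- Call an apex *bad* if it is an ancestor of a vertex of $K$. There are at most $(m-1)^2$ bad apexes, and the members through any one apex weigh $B_m/M$.
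- Call a copy attached to $z$ *bad* if it contains an ancestor of $z$. Each apex has at most $m-1$ bad copies, and the members from any one copy weigh at most $B_m/M^2$.

The members with a bad apex or a bad copy thus weigh at most $m^2B_m/M$ in total.

Suppose that any other member $S\cup\{z\}\cup h$ forms a root path. Since $z$ is not bad, all of $S$ precedes $z$. Since the copy is not bad, all of $h$ follows $z$. Hence $S$ is exactly the set of ancestors of $z$.

So for each apex only one set $S$, and hence only $M$ copies, can contribute. By (F2), each of these copies contributes at most $\max_{m'<m}u_{m'}/M^2$. There are $M$ apexes, so
$$u_m\le\max_{m'<m}u_{m'}+m^2B_m/M.$$
It follows that $u_n\le1+n^3B_n/M$. Since $w(G_n)=B_n$, letting $M\to\infty$ gives $c_k\le1/B_n$.

**(iii) Size of the Bell number.** Let $N=\lceil n/\ln n\rceil$, which is at most $n$ because $n\ge3$. A map from $[n]$ to $[N]$ induces a partition of $[n]$, and each partition arises from at most $N!$ maps. Also $N!\le n^{N-1}\le e^n$. Hence
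$$B_n\ge\frac{N^n}{N!}\ge\Big(\frac{n}{e\ln n}\Big)^n.$$
The asymptotic formula for $c_k$ now follows from Theorem 1.

**(iv) Likelihood.** Let $\chi_h(x)=\prod_{v\in h}x_v$ for $x\in\{\pm1\}^V$. Consider the Markov network on $G_n$ given by
$$P_\eta(x)\propto\exp\Big(\eta\sum_h\sqrt{w(h)}\,\chi_h(x)\Big).$$
Keep $M$ fixed and let $\eta\to0$. For $|C|\le n$, the marginal on $C$ has density $1+\eta\sqrt{w(C)}\chi_C+O(\eta^2)$ with respect to the uniform distribution. Its KL divergence from the uniform distribution is therefore $D(C)=\frac12\eta^2w(C)+O(\eta^3)$.

We have $I(X_v;X_A)=D(A\cup\{v\})-D(A)-D(\{v\})$, and $w$ vanishes on sets of size less than $n$. In any $k$-hypertree $H'$, the $n$-cliques are the sets $\mathrm{pa}(v)\cup\{v\}$ of size $n$. So the gain of $H'$ is $\frac12\eta^2w(H')+O(\eta^3)$. There are finitely many $H'$ on $V$. Taking $M$ large and then $\eta$ small proves the last statement. ∎

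### A.5 Proof of Theorem 5

The upper bounds follow from Theorem 4, since $B_3=5$ and $B_4=15$.

For the lower bounds, recall that every $k$-hypertree is a subgraph of a *$k$-tree*, after adding vertices if necessary. A $k$-tree is built from a $k$-clique by repeatedly joining a new vertex to an existing $k$-clique. We order its vertices as they are added. We assign to each of its cliques $S$ a nonempty set of colours $A_S\subseteq[N]$ such that:

- $A_S\subseteq A_{S^-}$ whenever $|S|\ge2$;
- $A_S\cap A_{S'}=\emptyset$ whenever $S\ne S'$ have the same last vertex.

The cliques carrying a given colour are then the root paths of a forest. This remains true if we keep only the cliques of the original hypertree. Every clique has a colour, so one of these forests collects a $1/N$ fraction of any nonnegative weights or scores. Hence $c_k\ge1/N$.

**(i) Width two, $N=5$.** Vertices receive two colours. Edges and triangles receive one. For the initial edge $ab$, take $A_a=\{1,2\}$, $A_b=\{3,4\}$ and $A_{ab}=\{1\}$.

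Let $z$ be joined to an edge $a<b$. Since $A_{ab}$ lies in $A_a$ and avoids $A_b$, we have $A_a\ne A_b$. Set $A_{abz}=A_{ab}$ and $A_{az}=A_a\setminus A_{ab}$. Let $A_{bz}$ be one colour of $A_b\setminus A_a$, and let $A_z$ be the two remaining colours. Both requirements hold.

**(ii) Width three, $N=16$.** Cliques of sizes $1,2,3,4$ receive $5,2,1,1$ colours, respectively. We also maintain two invariants.

**(I1)** For every edge $a<b$, we have $|A_a\cap A_b|\le2$.

**(I2)** For every triangle $a<b<c$,
$$A_{ac}\not\subseteq A_{ab},\quad A_{bc}\not\subseteq A_a,\quad A_c\not\subseteq A_a\cup A_b,\quad|A_a\cup A_b\cup A_c|\ge10.$$

For the initial triangle, take $A_a=\{1,\dots,5\}$, $A_b=\{6,\dots,10\}$ and $A_c=\{11,\dots,15\}$. Take $A_{ab}=\{1,2\}$, $A_{ac}=\{3,4\}$, $A_{bc}=\{6,7\}$ and $A_{abc}=\{1\}$.

Now let $z$ be joined to a triangle $a<b<c$.

**Step 1.** Set $A_{abcz}=A_{abc}$ and $A_{abz}=A_{ab}\setminus A_{abc}$. Let $A_{acz}$ be one colour of $A_{ac}\setminus A_{ab}$. Let $A_{az}$ be the two remaining colours of $A_a$.

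**Step 2.** By (I2), pick $i\in A_{bc}\setminus A_a$ and $j\in A_c\setminus(A_a\cup A_b)$. Then $i\in A_b\setminus A_c$. Put
$$U=A_b\setminus(A_a\cup\{i\}),\qquad W=A_c\setminus(A_a\cup\{j\}).$$
By (I1), each of $U$ and $W$ has at least two elements. By (I2), their union has at least three. So we can choose a two-element set $A_{bz}\subseteq U$ and a colour $j'\in W\setminus A_{bz}$. Set $A_{bcz}=\{i\}$ and $A_{cz}=\{j,j'\}$.

**Step 3.** Steps 1 and 2 use ten distinct colours, all in $A_a\cup A_b\cup A_c$. This union has at most $15$ elements, so one of the six unused colours, say $o$, lies outside it. Let $A_z$ consist of five unused colours including $o$. If some unused colour belongs to $A_c$, omit such a colour.

The two requirements hold by construction. For (I1), the set $A_z$ avoids $A_a$. It also avoids the three colours $\{i\}\cup A_{bz}$ of $A_b$, and at least three colours of $A_c$.

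It remains to check the four conditions of (I2) for the new triangles $abz$, $acz$ and $bcz$.

1. The two-element sets $A_{az}$, $A_{az}$ and $A_{bz}$ each miss a colour of the two-element sets $A_{ab}$, $A_{ac}$ and $A_{bc}$, respectively. So none is contained in the corresponding set.
2. The sets $A_{bz}$ and $A_{cz}$ avoid $A_a$, and $j\in A_{cz}\setminus A_b$.
3. The colour $o$ lies in $A_z$ and outside $A_a\cup A_b\cup A_c$.
4. The sets $A_a$ and $A_z$ are disjoint, which settles $abz$ and $acz$. For $bcz$, the union contains the ten colours of $\{i\}\cup A_{bz}\cup A_{cz}\cup A_z$.

Both invariants are preserved, so $c_3\ge1/16$. ∎
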